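# On the best smoothing of max-k-sums in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the product of accuracy and gradient Lipschitz constant, in the maximum norm, can be for a smooth upper approximation to the sum of the $k$ largest of $n$ reals. For all integers $1\le k\le n/2$ we achieve $k^2(\ln(n/2k)+1/2)$ with a convex function that can be evaluated in $O(n\ln n)$ operations. No function, convex or not, improves on this by more than an additive $3/8$, and the possible improvement tends to zero as $k\to\infty$, uniformly in $n$. For the conditional value at risk with tail probability $0<p\le1/2$ on an atomless probability space, the best product is exactly $\ln(1/2p)+1/2$.

## 1 Introduction

Write $y_{[1]}\ge\dots\ge y_{[n]}$ for the ordered components of $y\in\mathbf R^n$. The max-$k$-sum of $y$ is
$$M^k(y):=y_{[1]}+\dots+y_{[k]}.$$
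After division by $k$, this is the conditional value at risk of a loss with $n$ equally likely outcomes (Rockafellar and Uryasev [9]). It is convex but not differentiable, and we wish to approximate it by a smooth function.

We call $f$ *$L$-smooth* if it is differentiable and $\|\nabla f(y)-\nabla f(z)\|_1\le L\|y-z\|_\infty$ for all $y,z$. We say it has *accuracy* $\varepsilon$ if $M^k\le f\le M^k+\varepsilon$. Passing to $\alpha f(y/\alpha)$ multiplies $\varepsilon$ by $\alpha$ and divides $L$ by $\alpha$, so the quality of a smoothing is measured by $L\varepsilon$. The square root of this product enters the iteration bounds of accelerated gradient methods (Nesterov [5], Beck and Teboulle [1]). Let
$$\delta(n,k):=\inf\{L\varepsilon:\ \text{some $L$-smooth $f$ has accuracy $\varepsilon$}\}.$$
Since $M^k(y)=\sum_iy_i+M^{n-k}(-y)$, we have $\delta(n,k)=\delta(n,n-k)$. Unless stated otherwise, $k$ is therefore an integer with $1\le k\le n/2$.

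Todd [13, Theorem 1] smooths $M^k$ by Gumbel perturbations. His function has accuracy $k\ln n$, and we check in Section 2 that it is $k$-smooth, which gives the product $k^2\ln n$. His formula has one term for every set of fewer than $k$ indices. In [13, Section 3] he also applies Nesterov's technique. There the entropic prox-function gives the product $k^2\ln(n/k)$, and the quadratic one, after a change of norm, gives $k(n-k)/2$. Related regularizations are studied by Kouri and Surowiec [3], Levy et al. [4], and Sander et al. [12].

The lower bounds we know of in this norm concern $k=1$. Epasto et al. [2] obtain the order $\ln n$. Samakhoana and Grimmer [11] obtain about $0.8145\ln n$ for convex smoothings as $n\to\infty$. They also improve slightly on the upper bound $\ln n$, and find the exact values $1/2$ and $8/9$ for $n=2,3$. In the Euclidean norm, they solve the problem for all sublinear functions [10]. When $k$ divides $n$, repeating each coordinate $k$ times gives $\delta(n,k)\ge k^2\delta(n/k,1)$. We shall see that this can miss the truth by a multiple of $k^2$.

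Our main result is that, with
$$\Lambda(n,k):=k^2\left(\ln\frac n{2k}+\frac12\right),$$
we have
$$\Lambda(n,k)-\frac38\left(1-\frac{2k}n\right)\le\delta(n,k)\le\Lambda(n,k)\qquad(1\le k\le n/2).\tag{1}$$
Moreover, $\Lambda(n,k)-\delta(n,k)=O(k^{-1/9})$, uniformly in $n\ge2k$. The upper bound comes from an explicit $k$-smooth convex function, for which Todd's accuracy $k\ln n$ is replaced by $k\ln(n/2k)+k/2$.

Section 2 constructs this function and shows how to evaluate it. Section 3 proves the lower bounds. In Section 4 we pass to the conditional value at risk on an atomless space, where the upper and lower bounds coincide.

We write $u(A):=\sum_{i\in A}u_i$ and $t_+:=\max(t,0)$. The indicator vector of $A$ is $\mathbf 1_A$, the vector of ones is $\mathbf 1$, and $0\ln0:=0$.

## 2 Smoothing in two stages

The function $M^k$ is the support function of
$$U:=\Big\{u\in[0,1]^n:\sum_iu_i=k\Big\}.$$
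As in [5, 13], we subtract a strongly convex prox-function from the objective. Ours will act in two stages: it selects a fractional set of size $2k$ using entropy, and then selects half of that set using a quadratic.

For $0<\theta\le1/2$ and $0\le t\le1$, put
$$\psi_\theta(t):=\begin{cases}t\ln(t/\theta)-(1-2\theta)t,&t\le\theta,\\ t^2-\theta(1-\theta),&t\ge\theta,\end{cases}$$
and let $\psi_0(t):=t^2$. This is jointly continuous in $(\theta,t)$, and continuously differentiable where both are positive. Its derivative $\psi_\theta'(t)$ is $\ln(t/\theta)+2\theta$ for $t\le\theta$ and $2t$ for $t\ge\theta$. For $u\in U$, define
$$\Gamma(u,\theta):=\sum_i\psi_\theta(u_i)+2k\theta(1-\theta),\qquad g(u):=\min_{0\le\theta\le1/2}\Gamma(u,\theta).$$
Then $g$ is continuous and invariant under permutations.

To locate the minimizer, observe that
$$\frac{\partial\Gamma}{\partial\theta}=(1-2\theta)(2k-\nu(u,\theta)),\qquad \nu(u,\theta):=\sum_i\min(1,u_i/\theta)=\min_A\left(|A|+\frac{u(A^c)}\theta\right).$$
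Suppose all components of $u$ are positive. Then $\nu(u,\theta)\ge2k$ exactly when $\theta$ is at most
$$\theta(u):=\min_{|A|<2k}\frac{u(A^c)}{2k-|A|}\in(0,1/2].\tag{2}$$
Thus $\theta(u)$ is the largest root of $\nu(u,\theta)=2k$, and it minimizes $\Gamma(u,\cdot)$. Substituting, we find
$$g(u)=\sum_i\left(u_i\ln v_i+\frac{u_i^2}{v_i}\right),\quad\text{where } v_i:=\min(1,u_i/\theta(u))\text{ and }\sum_iv_i=2k.\tag{3}$$
The passage from $u$ to $v$ is the familiar entropic projection onto a capped simplex; see Warmuth and Kuzmin [14].

**Proposition 1** *The function $g$ is $(1/k)$-strongly convex on $U$ with respect to $\|\cdot\|_1$, and*
$$k\ln(2k/n)+k/2\le g(u)\le k\qquad(u\in U).$$

**Proof:** By continuity, it suffices to prove strong convexity along a segment $u(t)=u(0)+th$ of positive points of $U$. Let $\gamma(t):=g(u(t))$. By (2), $\theta=\theta(u(t))$ is continuous and piecewise linear in $t$. Since $\partial\Gamma/\partial\theta$ vanishes at this value,
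$$\gamma'(t)=\sum_i\psi'_\theta(u_i)h_i\tag{4}$$
away from the breakpoints. The right-hand side is continuous in $t$, so (4) holds throughout.

The segment splits into finitely many intervals, in the interior of each of which $A:=\{i:u_i>\theta\}$ is constant. The complement $B$ of $A$ is nonempty because $\theta$ is the largest root. Hence $b:=v(B)=2k-|A|$ is a positive constant on such an interval, $\theta=u(B)/b$, and $u_i=\theta v_i$ for $i\in B$. Differentiating (4) gives
$$\gamma''(t)=2\sum_{i\in A}h_i^2+\frac1\theta\left[\sum_{i\in B}\frac{h_i^2}{v_i}-\frac{h(B)^2}b\right]+2\frac{h(B)^2}b.$$
The bracket is nonnegative by the Cauchy–Schwarz inequality, and $1/\theta\ge2$. Using Cauchy–Schwarz again,
$$\gamma''(t)\ge2\sum_i\frac{h_i^2}{v_i}\ge\frac{2\|h\|_1^2}{\sum_iv_i}=\frac{\|h\|_1^2}k.$$
As $\gamma'$ is continuous, strong convexity follows.

For the upper bound, $g(u)\le\Gamma(u,0)=\|u\|_2^2\le k$. By convexity and symmetry, $g$ is least at $(k/n)\mathbf 1$. There $v=(2k/n)\mathbf 1$, and (3) gives the lower bound. □

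Our smoothing is
$$\tilde M^k(y):=k+\max_{u\in U}\{\langle u,y\rangle-g(u)\}.\tag{5}$$

**Theorem 1** *For $1\le k\le n/2$, the function $\tilde M^k$ is convex and $k$-smooth, and for all $y$,*
$$M^k(y)\le\tilde M^k(y)\le M^k(y)+k\ln\frac n{2k}+\frac k2.$$
*In particular, $\delta(n,k)\le\Lambda(n,k)$.*

**Proof:** The function is a maximum of affine functions, and the two inequalities follow from the bounds on $g$. For smoothness we use the standard argument [5]. The maximizer in (5) is unique, so it is the gradient. If $u,u'$ are the maximizers for $y,y'$, strong convexity gives $\langle u-u',y-y'\rangle\ge\|u-u'\|_1^2/k$. Therefore $\|u-u'\|_1\le k\|y-y'\|_\infty$. □

The two stages become visible when we evaluate (5). First let $x$ be the largest solution of
$$\sum_iv_i=2k,\qquad v_i:=\min(1,\exp(y_i-x)),\tag{6}$$
and put $d_i:=(y_i-x)_+$. Then choose $\tau\le1/2$ so that
$$\sum_iu_i=k,\qquad u_i:=\min\big(1,(\tau v_i+d_i/2)_+\big).\tag{7}$$
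Such a $\tau$ exists, since the sum is at least $k$ at $\tau=1/2$ and is zero for sufficiently negative $\tau$.

**Proposition 2** *With these definitions, $\nabla\tilde M^k(y)=u$ and*
$$\tilde M^k(y)=k+kx+\sum_i\left(u_id_i-\frac{u_i^2}{v_i}\right).$$
*Both can be computed in $O(n\ln n)$ operations, counting $\exp$ and $\ln$ as single operations.*

**Proof:** Let $A:=\{i:y_i>x\}$, with complement $B$. Since $x$ is the largest solution, $B$ is nonempty, and so $b:=v(B)=2k-|A|>0$. Note that $y_i-\ln v_i=x+d_i$ for every $i$.

Suppose $\tau>0$. Then $u_i=\tau v_i$ on $B$ and $u_i>\tau$ on $A$. It follows that $\theta(u)=\tau$, and that the vectors $v$ in (3) and (6) agree. Also $y_i-\psi_\tau'(u_i)\ge x-2\tau$, with equality unless $u_i=1$. By (4), the concave objective in (5) has nonpositive derivative at $u$ in every feasible direction. So $u$ is optimal, and (3) gives the value.

Now suppose $\tau\le0$, so that $u$ vanishes on $B$. Take a positive $w\in U$ and put $\theta:=\theta(w)$. We use the inequalities
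$$\psi_\theta(w_i)\ge w_i^2-\theta(1-\theta)\quad(i\in A),\qquad\psi_\theta(w_i)\ge w_i\ln v_i+2\theta w_i-\theta v_i\quad(i\in B).$$
The first holds because $\psi_\theta(t)-t^2$ is convex and is constant for $t\ge\theta$. The second is the tangent inequality at $\theta v_i$. Adding them,
$$g(w)\ge\sum_{i\in A}w_i^2+\sum_{i\in B}w_i\ln v_i+\theta(2w(B)-b\theta).$$
The last term is nonnegative by (2). By continuity, then, every $w\in U$ satisfies
$$\langle w,y\rangle-g(w)\le kx+\sum_{i\in A}(w_id_i-w_i^2).$$
If we add $2\tau(\sum_iw_i-k)$ to the right-hand side, it is maximized over $[0,1]^n$ by $w=u$. So $u$ maximizes the right-hand side over $U$. Equality holds at $u$ because $g(u)\le\|u\|_2^2$. Again $u$ is optimal and has the stated value.

Finally, (6) is piecewise linear in $\exp(-x)$ with at most $n$ breakpoints, and (7) is piecewise linear in $\tau$ with at most $2n$. Each is solved by sorting the breakpoints and scanning them with running sums. □

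**Examples.**

*Comparable components.* If $\exp(y_{[1]})\le\sum_i\exp(y_i)/(2k)$, then $d=0$ and $u=v/2$, so
$$\tilde M^k(y)=k\ln\Big(\sum_i\exp(y_i)\Big)-k\ln(2k)+\frac k2.$$
In particular, the upper bound of Theorem 1 is attained at $y=0$.

*A large gap.* Equation (6) implies $x\le y_{[k+1]}+\ln((n-k)/k)$. Hence if $y_{[k]}-y_{[k+1]}\ge2+\ln((n-k)/k)$, we may take $\tau=-d_{[k+1]}/2$. Then $u$ is the indicator vector of the $k$ largest components, and $\tilde M^k(y)=M^k(y)$.

*The case $n=2k$.* Here $v=\mathbf 1$ and $g(u)=\|u\|_2^2$, so we recover the quadratic smoothing. By (1), it is exactly optimal. □

The structural properties sought in [13] are retained. Set $\tilde M^0:=0$, let $\tilde M^k(y):=\sum_iy_i+\tilde M^{n-k}(-y)$ for $k>n/2$, and define smoothed min-$k$-sums by $\tilde m^k(y):=-\tilde M^k(-y)$. Then
$$\tilde M^k(y+t\mathbf 1)=\tilde M^k(y)+kt,\qquad\tilde M^k(y)+\tilde m^{n-k}(y)=\sum_iy_i.$$
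For $n=2k$, the second identity uses $g(u)=g(\mathbf 1-u)$. Since $\tilde M^k$ is convex and nondecreasing in each argument, its composition with convex functions is convex. If higher derivatives are wanted, convolve it with a symmetric $C^\infty$ density supported in $[-\zeta,\zeta]^n$. This preserves convexity and $k$-smoothness, and raises the function by between $0$ and $k\zeta^2/2$.

We end the section by checking that the Gumbel smoothing $\bar M^k$ of [13] is also $k$-smooth, so that the two accuracies are compared under the same guarantee. Its derivative in a direction $h$ is $EX$, where $X:=\sum_{j\le k}h_{i_j}$ and $i_1,i_2,\dots$ is the order in which independent exponential clocks of rates $\exp(y_i)$ ring. Differentiating the probability of $(i_1,\dots,i_k)$ shows that its second derivative is the covariance of $X$ with
$$Z:=\sum_{j\le k}\big(h_{i_j}-E[h_{i_j}\mid i_1,\dots,i_{j-1}]\big).$$
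Let $\|h\|_\infty\le1$. Then $Z$ has variance at most $k$. For $X$, fix $i_1,\dots,i_{j-1}$ and start fresh clocks on all other indices. Given $i_j$, generate the later indices from these clocks, ignoring the clock of $i_j$. Whatever $i_j$ is, $\{i_j,\dots,i_k\}$ then consists of the first $k-j$ fresh arrivals and one more index. So each increment of the martingale $E[X\mid i_1,\dots,i_j]$ has conditional range at most 2, and $X$ also has variance at most $k$. The covariance is thus at most $k$.

## 3 Lower bounds for arbitrary smoothings

In this section $f$ is any $L$-smooth function with $f\ge M^k$, where $L>0$. We do not assume convexity. We bound $Lf(0)$ from below, which suffices because accuracy $\varepsilon$ implies $f(0)\le\varepsilon$.

Put $p:=k/n$ and $Q:=U/k$. The function $f_1(y):=Lf(ky/L)/k^2$ is 1-smooth and is at least $M^k/k$. Let $\phi(q):=\sup_y\{\langle q,y\rangle-f_1(y)\}$ be its conjugate.

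**Proposition 3** *On $Q$, the function $\phi$ is convex and continuous, with $-Lf(0)/k^2\le\phi\le0$. If $q\pm h\in Q$, then*
$$\phi(q+h)+\phi(q-h)-2\phi(q)\ge\|h\|_1^2.\tag{8}$$

**Proof:** The lower bound comes from $y=0$, and the upper bound from $\langle q,y\rangle\le M^k(y)/k$. A closed convex function that is finite on a polytope is continuous on it [8, Theorems 10.2 and 20.5]. For any $y$ and $z$, smoothness gives $f_1(y+z)+f_1(y-z)\le2f_1(y)+\|z\|_\infty^2$. Testing $\phi(q\pm h)$ at $y\pm z$, we get
$$\phi(q+h)+\phi(q-h)\ge2(\langle q,y\rangle-f_1(y))+2\langle h,z\rangle-\|z\|_\infty^2.$$
Taking the supremum over $y$ and $z$ yields (8). □

We compare $\phi$ with the negative of the entropy $H(q):=-\sum_iq_i\ln q_i$. Two known ideas lie behind the argument. Martingales limit how small the range of a strongly convex function can be (Pisier [7]); we use a maximum principle in place of an explicit martingale. Also, the slack in Pinsker's inequality at $q$ is governed by how nearly $q$ can be split into two halves of equal mass (Ordentlich and Weinberger [6]).

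For $k>1$ there is an additional obstacle: some components could reach the cap $1/k$ before others, and could then no longer be perturbed in both directions. We avoid this by working on the compact, generally nonconvex set
$$S:=\{q\in Q:q_{[1]}=\dots=q_{[k]}\}.$$
For $q\in S$, write $a:=M^k(q)\in[p,1]$, and let $\mu:=a/k$ be the largest component. Call $q\in S$ *separated* if $q_{[k]}>q_{[k+1]}>0$, and in that case let $K$ index its $k$ largest components.

A *split* of a separated $q$ is a set $T\supseteq K$ with $\sigma:=q(T)<1$. Its direction $h$ is given by
$$h_i:=\alpha_iq_i,\qquad\alpha_i:=\frac1{2\sigma}\quad(i\in T),\qquad\alpha_i:=-\frac1{2(1-\sigma)}\quad(i\notin T).$$
Then $\|h\|_1=1$. For small $|t|$, the point $q+th$ lies in $S$, has the same support as $q$, and has max-$k$-sum $a+ta/(2\sigma)$. We use double primes for second derivatives along this line at $t=0$. We have
$$-H''=\sum_iq_i\alpha_i^2=\frac1{4\sigma(1-\sigma)}=1+\frac{r(\sigma)}{4\sigma^2},\qquad r(\sigma):=\frac{\sigma(2\sigma-1)^2}{1-\sigma}.\tag{9}$$

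**Proposition 4** *Let $\rho\ge0$ be lower semicontinuous on $[p,1)$, with $\int_p^1(1-s)\rho(s)\,ds<\infty$. Let $\Omega\ge0$ be continuous on $Q$ and, for each fixed support, twice continuously differentiable in the positive components. Suppose every separated $q$ has a split with*
$$r(\sigma)+4\sigma^2\Omega''\le a^2\rho(a).\tag{10}$$
*Then*
$$\frac{Lf(0)}{k^2}\ge\ln\frac nk-\Omega(\mathbf 1/n)-\int_p^1(1-s)\rho(s)\,ds.$$

**Proof:** The function $\chi(a):=\int_p^a(a-s)\rho(s)\,ds$ is continuous and nondecreasing on $[p,1]$. Fix $\lambda>0$, and let $q$ maximize
$$\Phi:=\phi+H-\Omega+\chi(a)+\lambda a^2$$
over $S$. We claim that $a=1$ at $q$. Suppose instead that $a<1$, so that $q_{[k+1]}>0$ and $\mu<1/k$.

First assume that $C:=\{i:q_i=\mu\}$ has more than $k$ elements. For each $k$-subset $J$ of $C$, consider the point
$$q+t\left(\mathbf 1_J-\frac k{|C|}\mathbf 1_C\right).$$
For small $t>0$ these points lie in $S$ and have the same support as $q$, and their average is $q$. The average of $\phi$ over them is at least $\phi(q)$ by convexity. The average of $H-\Omega$ differs from its value at $q$ by $O(t^2)$. At each of them, however, $a$ has increased by $tk(1-k/|C|)$. So $\chi(a)$ has not decreased, and $\lambda a^2$ has increased by at least a positive multiple of $t$. This contradicts maximality.

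Otherwise $q$ is separated, and $p<a<1$. Choose a split satisfying (10). By lower semicontinuity, as $t\downarrow0$,
$$\chi(a+t)+\chi(a-t)-2\chi(a)=\int_{-t}^t(t-|s|)\rho(a+s)\,ds\ge(\rho(a)-o(1))t^2.$$
Together with (8) and (9), this gives
$$\liminf_{t\downarrow0}\frac{\Phi(q+th)+\Phi(q-th)-2\Phi(q)}{t^2}\ge\frac{a^2(\rho(a)+2\lambda)-r(\sigma)}{4\sigma^2}-\Omega''>0,$$
again a contradiction.

Hence $a=1$ and $H(q)=\ln k$. The inequality $\Phi(q)\ge\Phi(\mathbf 1/n)$ now yields
$$\phi(q)-\phi(\mathbf 1/n)\ge\ln(n/k)-\Omega(\mathbf 1/n)-\chi(1)-\lambda.$$
The left-hand side is at most $Lf(0)/k^2$ by Proposition 3. Let $\lambda\downarrow0$. □

### 3.1 A bound for all $n$ and $k$

We first take $\Omega=0$.

**Theorem 2** *Let $1\le k\le n/2$ and $p=k/n$. Every $L$-smooth $f\ge M^k$ satisfies*
$$Lf(0)\ge\Lambda(n,k)-\frac{(1-2p)(3-2p)}8.$$

**Proof:** Let
$$\rho_0(s):=\frac1{k^2}\quad(s<1/2),\qquad\rho_0(s):=\frac{(2s-1)^2}{s(1-s)}\quad(s\ge1/2).$$
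We verify (10) with $\rho=\rho_0$. If $a\ge1/2$, take $T=K$. Then $\sigma=a$ and $r(\sigma)=a^2\rho_0(a)$.

If $a<1/2$, we need a split with $r(\sigma)\le\mu^2$. As $z$ runs over $[-\mu,\mu]$, the number $\sigma=(1+z-z^2)/2$ runs over an interval $I$ of length $\mu$ that contains $1/2$ and lies in $(0,5/8]$. On this interval,
$$r(\sigma)=z^2\,\frac{(1-z)^2(1+z-z^2)}{1-z+z^2}\le z^2\le\mu^2,$$
since the denominator exceeds the numerator of the fraction by $z^2(3-3z+z^2)\ge0$. Start with $T=K$ and add the other indices one at a time. The mass $q(T)$ goes from $a<1/2$ to $1$ in steps of at most $\mu$, so at some stage it lies in $I$.

It remains to compute
$$\int_p^1(1-s)\rho_0(s)\,ds=\frac{(1-2p)(3-2p)}{8k^2}+\ln2-\frac12$$
and apply Proposition 4. □

Theorems 1 and 2 prove (1). Some gap in (1) is unavoidable, since $\delta(3,1)\le8/9$ by [11], while $\Lambda(3,1)=0.905\ldots$. The same numbers show the loss in repeating coordinates. For $n=3k$ that argument gives at most $8k^2/9$, whereas $\delta(3k,k)=(0.905\ldots)k^2-O(1)$.

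### 3.2 Large $k$

The additive loss in Theorem 2 arises because a split can miss mass $1/2$ by an amount of order $\mu$. When $k$ is large, either there is a much better split, or many components are nearly equal. We choose $\Omega$ to take advantage of the second possibility. We do not try to optimize the constants.

**Theorem 3** *Let $N\ge2$ be an integer and let $2^{15}N^9\le k\le n/2$. Every $L$-smooth $f\ge M^k$ satisfies $Lf(0)\ge\Lambda(n,k)-22/N$. Consequently $\Lambda(n,k)-\delta(n,k)=O(k^{-1/9})$, uniformly in $n\ge2k$.*

**Proof:** Put $\eta:=1/N$ and $R:=2^{12}N^7$. Define
$$\omega_{ij}:=(q_i^{-R}+q_j^{-R})^{-4/R},\qquad\Omega(q):=\eta\sum_{i<j}\omega_{ij},$$
with $\omega_{ij}:=0$ if $q_iq_j=0$. We have
$$\tfrac12\min(q_i,q_j)^4\le\omega_{ij}\le\min(q_i,q_j)^4.$$
Thus $\Omega$ has the regularity required in Proposition 4, and $\Omega(\mathbf 1/n)\le\eta/k^2$.

Consider a split of a separated $q$. Zero components stay zero along its direction, so we ignore them. With $\pi_{ij}:=q_i^{-R}/(q_i^{-R}+q_j^{-R})$, differentiation gives
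$$\omega_{ij}''=\omega_{ij}\left[12(\pi_{ij}\alpha_i+\pi_{ji}\alpha_j)^2-4(R+1)\pi_{ij}\pi_{ji}(\alpha_i-\alpha_j)^2\right].$$
The first square is at most $\alpha_i^2+\alpha_j^2$, and $\omega_{ij}\le\mu^2q_iq_j$. So the positive terms sum to at most $12\mu^2\sum_iq_i\alpha_i^2$. For $i\in T$ and $j\notin T$, we have $4\sigma^2(\alpha_i-\alpha_j)^2=(1-\sigma)^{-2}\ge1$. By (9), then,
$$4\sigma^2\Omega''\le12\eta\mu^2\frac\sigma{1-\sigma}-4\eta RD,\qquad D:=\sum_{i\in T,\,j\notin T}\omega_{ij}\pi_{ij}\pi_{ji}\ge0.\tag{11}$$

Let $\rho_1(s)$ be zero for $s\le1/2-\eta$ and equal to $\rho_0(s)$ otherwise. We verify (10) for the lower semicontinuous function
$$\rho(s):=\rho_1(s)+\frac{20\eta}{k^2(1-s)}.$$
If $a>1/2-\eta$, use the split from the proof of Theorem 2. It has $r(\sigma)\le a^2\rho_1(a)$, and either $\sigma=a$ or $\sigma\le5/8$. In both cases (11) gives $4\sigma^2\Omega''\le20\eta\mu^2/(1-a)$, and (10) follows.

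Now let $a\le1/2-\eta$. It is enough to find a split satisfying one of the following:

(i) $1/2-\eta\mu\le\sigma\le1/2$;

(ii) $1/2-\mu\le\sigma\le1/2$ and $\eta RD\ge\mu^2$.

Indeed, $r(\sigma)\le4\eta^2\mu^2$ in case (i), and $r(\sigma)\le4\mu^2\le4\eta RD$ in case (ii). Either way, (11) shows that the left-hand side of (10) is at most $16\eta\mu^2\le a^2\rho(a)$.

Note that $\mu\le1/(2k)\le2^{-16}\eta^9$. Divide the indices outside $K$ into $N$ classes, the $l$th consisting of those with $(l-1)\eta\mu<q_i\le l\eta\mu$. Their total mass exceeds $1/2$, so some class $J$ has $q(J)\ge\eta/2\ge\mu$.

Suppose $J$ is the first class. Starting from $K$, go through the remaining indices, those of $J$ last, and add each one if the mass stays at most $1/2$. Some index is rejected. If an index outside $J$ is rejected, the mass already exceeds $1/2-\mu$, and so an index of $J$ is rejected later. Thus an index of $J$ is rejected in any case, and (i) holds.

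Suppose $J$ is another class. Its components exceed $\eta\mu$, and $|J|\ge\eta/(2\mu)$. Put $m:=\lfloor\eta/(8\mu)\rfloor$, so that
$$m\ge\frac\eta{16\mu},\qquad\eta m\ge\frac{\eta^2k}8\ge R.$$
Choose $G\subseteq J$ with $4m$ elements, and divide it into consecutive groups $G_1,\dots,G_4$ of size $m$, in nondecreasing order of $q_i$. Then $q(G)\le\eta/2$. For $l=1,2$, the set $K\cup G_l$ has mass below $1/2$, and adding all indices outside $K\cup G$ would take its mass above $1/2$. Adding them one at a time, we obtain a split $T_l$ with
$$T_l\cap G=G_l,\qquad1/2-\mu<q(T_l)\le1/2.$$

If $q(G_4)-q(G_1)\ge\mu$, start from $T_1$ and exchange the elements of $G_1$ for those of $G_4$, one at a time. The mass rises past $1/2$ in steps of at most $\eta\mu$, so one of the sets encountered satisfies (i).

Otherwise, for $i\in G_2$ and $j\in G_3$,
$$0\le q_j-q_i\le\frac{q(G_4)-q(G_1)}m<\frac\mu m.$$
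Since $q_i>\eta\mu$, this gives $1\le q_j/q_i\le1+1/R$, and hence $\pi_{ij}\pi_{ji}\ge e/(1+e)^2>1/8$. The split $T_2$ separates all $m^2$ of these pairs, so
$$D\ge\frac{m^2(\eta\mu)^4}{16}\ge2^{-12}\eta^6\mu^2=\frac{\mu^2}{\eta R}.$$
Thus $T_2$ satisfies (ii).

We have verified (10). Since
$$\int_p^1(1-s)\rho(s)\,ds\le\ln2-\frac12+\frac{21\eta}{k^2},$$
Proposition 4 gives the first assertion. For the second, take $N:=\lfloor(2^{-15}k)^{1/9}\rfloor$ when this is at least 2, and use Theorem 2 for smaller $k$. □

## 4 The conditional value at risk on a general probability space

Let $P$ be a probability measure, and now let $p$ be any real number in $(0,1/2]$. For $Y\in L^\infty(P)$, the conditional value at risk with tail probability $p$ is [9]
$$C_p(Y):=\min_{x\in\mathbf R}\left\{x+\frac1pE(Y-x)_+\right\}.$$
The corresponding formula for max-$k$-sums is
$$\frac{M^k(y)}k=\min_{x\in\mathbf R}\Big\{x+\frac1k\sum_i(y_i-x)_+\Big\}.\tag{12}$$
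A function on $L^\infty(P)$ is called $L$-smooth if it is Fréchet differentiable and its derivative is $L$-Lipschitz in the dual norm.

**Theorem 4** *Let $0<p\le1/2$ and $c_p:=\ln(1/(2p))+1/2$.*

*a) For every $P$ and $L>0$, there is a convex $L$-smooth $F$ on $L^\infty(P)$ with $C_p\le F\le C_p+c_p/L$.*

*b) If $P$ is atomless and an $L$-smooth $F$ satisfies $C_p\le F\le C_p+\varepsilon$, then $L\varepsilon\ge c_p$.*

**Proof:** a) By scaling, we may take $L=1$. Let $\xi_1,\xi_2,\dots$ be independent samples from $P$. For $n\ge1/p$, put $k:=\lfloor pn\rfloor$ and
$$F_n(Y):=\frac1kE\,\tilde M^k(Y(\xi_1),\dots,Y(\xi_n)).$$
By Theorem 1, $F_n$ is convex and 1-smooth. Its derivatives have norm at most 1, since the gradients of $\tilde M^k$ lie in $U$.

With $y_i=Y(\xi_i)$, the minima in (12) and in the definition of $C_p$ can both be restricted to $|x|\le\|Y\|_\infty$. The objectives in (12) are Lipschitz with a common constant. By the strong law of large numbers, they therefore converge almost surely to the objective defining $C_p$, uniformly on this interval. Bounded convergence gives $E\,M^k(y)/k\to C_p(Y)$. By Theorem 1, all limit points of $F_n(Y)$ lie in $[C_p(Y),C_p(Y)+c_p]$.

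Fix a free ultrafilter on the positive integers. Define $F(Y)$ and $F'(Y)Z$ as the limits along it of the bounded sequences $F_n(Y)$ and $F_n'(Y)Z$. Convexity in $Y$ and linearity in $Z$ pass to the limit, as do the inequalities
$$|F_n(Y+Z)-F_n(Y)-F_n'(Y)Z|\le\tfrac12\|Z\|_\infty^2,$$
$$|F_n'(Y)Z-F_n'(W)Z|\le\|Y-W\|_\infty\|Z\|_\infty.$$
So $F$ has the required properties.

b) Let $n$ be even and $k:=\lceil pn\rceil\le n/2$. Partition the space into $n$ sets of probability $1/n$, and let $Y_y$ take the value $y_i$ on the $i$th set. Since $k\ge pn$, (12) gives $C_p(Y_y)\ge M^k(y)/k$. Hence $f(y):=kF(Y_y)$ is $kL$-smooth and is at least $M^k$. By Theorem 2,
$$L\varepsilon\ge LF(0)\ge\ln\frac n{2k}+\frac12-\frac3{8k^2}.$$
Let $n\to\infty$. □

### 4.1 Final notes

Our bounds give $\delta(n,k)$ exactly when $n=2k$. For $n>2k$ they leave an interval of length less than $3/8$, and we do not know the true rate at which $\sup_{n\ge2k}(\Lambda(n,k)-\delta(n,k))$ tends to zero.

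By restriction to diagonal matrices, Theorems 2 and 3 also apply to smoothings of the sum of the $k$ largest eigenvalues of a symmetric matrix of order $n$, with smoothness measured in the spectral norm. We have proved the upper bound only for vectors. Can the product $\Lambda(n,k)$ also be achieved for matrices?
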